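\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{notn}{Notation}[section]

\title{Heights of length-minimizing LED trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A LED tree is a Euclidean rooted tree whose leaves have equal depth. Sarkociov\'a Reme\v{s}\'{\i}kov\'a, Sarkoci and Trnovsk\'a showed that, for given leaves and a given binary hierarchy, a regular stationary point of the length is the unique minimizer. They suggested reading its heights as lower estimates of splitting times. We determine by how much these heights can exceed those of another LED tree with the same $N$ leaves and the same hierarchy. For regular minimizers, the square of the worst factor at the root is $\log_8N+O(1)$ in every dimension $n\ge3$, and it lies between $\log_9N$ and $\log_8N+3$ in the plane. Taken over all inner vertices, it is $N/4+O(1)$ for every $n\ge2$. If singular minimizers and coinciding leaves are allowed, the worst factor at the root is of order $N$ in the plane. We also obtain the sharp lower bounds for the branching angles of regular minimizers.
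\end{abstract}

\section{Introducing the heights of a LED tree}

We use the terminology of \cite{SST}. Take a rooted tree with $N\ge2$ leaves in which every inner vertex has two children. Map its vertices to $\mathbb R^n$, not necessarily injectively, and draw its edges as line segments.
\begin{itemize}
\item The result is a \emph{LED (Leaves of Equal Depth) tree} if all paths from the root to the leaves are equally long.
\item The \emph{height} $h(v)$ of a vertex is then the common length of the downward paths from $v$ to the leaves. The height of the tree is that of its root.
\item Two trees have the same \emph{hanging type} if they have the same underlying rooted tree and each leaf has the same position in both.
\item A \emph{length minimizer} is a LED tree whose total edge length $\Lambda$ is the least among the LED trees of its hanging type.
\end{itemize}

\begin{dfn}
A LED tree is \emph{regular} if its edges have positive lengths and the two downward edges at each inner vertex have different directions. Otherwise it is \emph{singular}. A regular tree is \emph{stationary} if it is a critical point of $\Lambda$ on the set of LED trees of its hanging type.
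\end{dfn}

This set is a smooth manifold near a regular tree. By the main result of \cite{SST}, the stationary trees are exactly the regular length minimizers, and a hanging type contains at most one of them.

Trees with leaves of equal depth also appear in circuit design, under the name of zero-skew clock trees. There one usually works in the rectilinear plane and allows wires to make detours. In that setting, length and height do not compete: for a given hierarchy, a single tree minimizes both (Boese and Kahng \cite{BK}, see also Kahng and Tsao \cite{KT}). For Euclidean networks that are critical for the length without any depth constraint, Gournay and Memarian \cite{GM} bound the total length by the number of leaves times the radius of an enclosing ball. We know of no earlier estimates of the heights of length-minimizing LED trees.

\section{Heights as splitting times}

In \cite{SST}, the leaves are present-day species or languages placed in a feature space, and all lineages move at the same constant speed. We take this speed to be $1$, so that $h(v)$ is the time elapsed since the split at $v$. Any LED tree $\Phi$ of the given hanging type is a possible history. The reconstruction returns the length minimizer $\Psi$, and it is suggested informally in \cite[Sec.~11]{SST} that the resulting times should be on the low side. The following quantities measure how far this can be turned into a theorem.

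\begin{dfn}
Let $\Psi$ range over the stationary trees in $\mathbb R^n$ with at most $N$ leaves, and let $\Phi$ range over all LED trees of the same hanging type as $\Psi$. We set
\[
A_n(N)=\sup_{\Psi,\Phi}\frac{h_\Psi(\mathrm{root})}{h_\Phi(\mathrm{root})},\qquad
B_n(N)=\sup_{\Psi,\Phi}\ \max_{v\ \mathrm{inner}}\frac{h_\Psi(v)}{h_\Phi(v)}.
\]
\end{dfn}

Let $r(v)$ be the radius of the smallest ball containing the leaves below $v$. Since $h_\Phi(v)\ge r(v)$, upper bounds will follow from comparing $h_\Psi(v)$ with $r(v)$.

One bound is immediate. The length of an edge is the difference of the heights of its endpoints, so
\begin{equation}\label{eqLength}
\Lambda=2h(\mathrm{root})+\sum_{v\ \mathrm{inner},\ v\ne\mathrm{root}}h(v).
\end{equation}
Hence $2h(\mathrm{root})\le\Lambda\le Nh(\mathrm{root})$. Any length minimizer, regular or not, is therefore at most $N/2$ times as high as any other LED tree of its hanging type.

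\section{Overview of the results}

Our main result is that, for all $N\ge2$ and $n\ge3$,
\[
\log_8N+\tfrac13<A_n(N)^2<\log_8N+3 .
\]
Thus the age of the root is not a lower estimate even up to a constant factor, and the worst factor is $\sqrt{\log_8N}+o(1)$. The examples are built in Sec.~\ref{secTall}, and the matching upper bound is proved in Sec.~\ref{secRoot}. In the plane we obtain the same upper bound and $A_2(N)^2>\log_9N$.

The other splits can be misdated much more. In Sec.~\ref{secInner} we show that, for $N\ge3$ and $n\ge2$,
\[
\tfrac N4+\tfrac12<B_n(N)^2<\tfrac N4+2 .
\]
In Sec.~\ref{secSingular} we show that regularity cannot be dropped from these upper bounds. The bound $N/2$ is attained up to a constant factor by singular minimizers in the plane, some of whose leaves coincide. Finally, Sec.~\ref{secSteiner} gives the sharp bounds on branching angles, a question left for future work in \cite[Sec.~10]{SST}.

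\section{Stationary trees and their basic properties}

\begin{notn}
Edges are oriented away from the root, and $d_e$ is the unit direction of the edge $e$. Each edge will carry a weight $y_e$. At an inner vertex, we write $y,d$ for the incoming edge and $y_L,d_L,y_R,d_R$ for the outgoing edges.
\end{notn}

The weights in the next lemma, and the optimality they certify, are due to \cite[Secs.~8 and 9]{SST}. The details are given there for trees in which no two adjacent edges overlap, so we include a proof that covers all stationary trees.

\begin{lem}\label{lemWeights}
A LED tree with edges of positive length is stationary if and only if there are positive weights such that $y_L=y_R=1$ and $d_L=-d_R$ at the root, and
\begin{equation}\label{eqFork}
y_L+y_R=y+1,\qquad y_Ld_L+y_Rd_R=yd
\end{equation}
at every other inner vertex. In that case the tree is the only length minimizer of its hanging type, it lies in the convex hull of its leaves, and at the non-root inner vertices
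\begin{equation}\label{eqBounds}
y_Ly_R\|d_L-d_R\|^2=2y+1,\qquad \tfrac12\le y_L,y_R\le y+\tfrac12 .
\end{equation}
\end{lem}

\begin{proof}
Treat the heights of the inner vertices as additional variables. The objective is \eqref{eqLength}, and an edge from $v$ to $w$ gives the constraint $\|w-v\|-h(v)+h(w)=0$. At a regular tree these constraints have independent gradients. Indeed, the coefficients of a vanishing combination satisfy $y_L+y_R=0$ and $y_Ld_L+y_Rd_R=0$ at the root. They vanish there because $d_L\neq d_R$, and the same argument applies successively at the lower vertices.

A stationary tree therefore has Lagrange multipliers $y_e$. The Lagrange equations are \eqref{eqFork}, together with $y_L+y_R=2$ and $y_Ld_L+y_Rd_R=0$ at the root. The latter two force $y_L=y_R=1$ and $d_L=-d_R$. Squaring and subtracting the equations \eqref{eqFork} gives the identity in \eqref{eqBounds}. If $y>0$, then $y_L$ and $y_R$ have a positive sum and a positive product, so all weights are positive by induction. The triangle inequality gives $|y_L-y_R|\le y$, which is the rest of \eqref{eqBounds}.

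Conversely, suppose that the weights exist. The tree is regular by \eqref{eqBounds}. Let $\Phi$ be a LED tree of the same hanging type, with edge vectors $e'$. Collecting terms at the vertices, we get
\begin{equation}\label{eqCalibration}
\Lambda(\Phi)=\sum_ey_e\|e'\|\ge\sum_ey_e\,d_e\cdot e'=\sum_{p\ \mathrm{leaf}}y_p\,d_p\cdot p,
\end{equation}
where $y_p,d_p$ belong to the edge ending at $p$. The given tree attains equality, so it is a minimizer and hence stationary. If $\Phi$ attains equality as well, then $e'=\|e'\|d_e$ for all $e$. Suppose that the children of a vertex have the same positions and heights in both trees. Then its own positions $v,v'$ and heights $h,h'$ satisfy $v-v'=(h'-h)d_L=(h'-h)d_R$, so they agree too. By induction, the trees are equal.

Finally, each inner vertex is a convex combination of its neighbors and differs from them. It is therefore not an extreme point of the convex hull of the tree.
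\end{proof}

Each fork adds one to the number of branches and one to their total weight. Consequently, the weights of the edges crossing a given height sum to the number of those edges.

\section{Tall length minimizers}\label{secTall}

We will grow stationary trees whose leaves all lie on a sphere of radius $R$ around the origin. Moving all inner vertices to the origin then gives a LED tree of the same hanging type and of height $R$. This is the history in which all species separate at once.

To make the stationary tree tall, we arrange that every fork slows the outward motion of both new branches equally. The idea is related to the strategy of moving perpendicularly to the position vector in the games of Spencer \cite{Sp} and of Kohn and Serfaty \cite{KS}.

For a point $x$ on a ray with direction $d$ and weight $y$, put $\xi=d\cdot x$. Along the ray, $\xi$ grows at unit speed and $\|x\|^2-\xi^2$ is constant. A fork at a point with $\xi>0$ is called \emph{radial} if it satisfies \eqref{eqFork} with positive weights and
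\[
d_L\cdot x=d_R\cdot x=\xi',\qquad\text{where }\ \xi'=\frac{y}{y+1}\,\xi .
\]
A radial fork is \emph{standard} if it is placed at $\xi=3(y+1)/(2y+1)$. Then
\[
\xi'<\tfrac32<\xi<3,\qquad \xi-\xi'=\frac3{2y+1},\qquad \xi^2-\xi'^2=\frac9{2y+1}.
\]
Start with two opposite rays of weight $1$ from the origin. As long as only standard forks are used, a point $x$ at depth $t$ satisfies
\begin{equation}\label{eqInvariant}
t=\xi+3S,\qquad \|x\|^2=\xi^2+9S,
\end{equation}
where $S$ is the sum of $1/(2y+1)$ over the non-root forks above $x$. Each new ray starts at $\xi<3/2$, so its own standard fork lies strictly ahead of its starting point.

\begin{prop}\label{propSpace}
For every integer $q\ge1$ there is a stationary tree in $\mathbb R^3$ of height $q+2$ whose $2^q$ leaves lie on a sphere of radius $\sqrt{3(q+2)}$. Hence $A_n(N)^2>\log_8N+\frac13$ for $n\ge3$ and $N\ge2$.
\end{prop}

\begin{proof}
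If $y=1$, choose a unit vector $w$ orthogonal to $d$ and $x$. The directions $\frac12d\pm\frac{\sqrt3}2w$ with weights $y_L=y_R=1$ form a radial fork. Perform $q-1$ generations of such standard forks and end the last edges at $\xi=3$. By \eqref{eqInvariant} with $S=(q-1)/3$, every leaf has $t=q+2$ and $\|x\|^2=3(q+2)$. The tree is stationary by Lemma~\ref{lemWeights}, also when regarded as a tree in $\mathbb R^n$. Taking $q=\lfloor\log_2N\rfloor$ gives $A_n(N)^2\ge(q+2)/3>\log_8N+\frac13$.
\end{proof}

In the plane such a vector $w$ is generally not available, and we have to let the weights vary.

\begin{prop}\label{propPlane}
For every $\rho>1$ there is a stationary tree in $\mathbb R^2$ of height $H=3\rho^2$ with at most $\frac23\,9^{\rho^2}$ leaves, all lying on a circle of radius $R=3\rho$. Hence $A_2(N)^2>\log_9N$ for $N\ge2$.
\end{prop}

\begin{proof}
A radial fork exists wherever $\xi>0$. To see this, write $d=(\cos\vartheta,\sin\vartheta)$ in an orthonormal basis whose first vector is $x/\|x\|$. Define $\varrho\in(0,\pi/2)$ by $\cos\varrho=\frac y{y+1}\cos\vartheta$, and put
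\[
d_{L,R}=(\cos\varrho,\pm\sin\varrho),\qquad
y_{L,R}=\frac12\Bigl(y+1\pm y\,\frac{\sin\vartheta}{\sin\varrho}\Bigr).
\]
Then \eqref{eqFork} holds, and both weights exceed $\frac12$ because $|\sin\vartheta|<\sin\varrho$.

Label each ray by $g=\rho^2-S$. By \eqref{eqInvariant}, a ray produced by standard forks meets the circle at $\xi=3\sqrt g$ and at depth $H-3(g-\sqrt g)$. This depth is less than $H$ if $g>1$, and at least $H$ if $0<g\le1$.

We process a ray with $g>1$ as follows. Its standard fork lies inside the circle. Put $g'=g-1/(2y+1)>\frac12$. If $g'>1$, we make the standard fork and go on to process both new rays. If $g'\le1$, we slide a radial fork from the standard position towards the circle. The two new rays meet the circle after the same distance $\sqrt{\xi'^2+R^2-\|x\|^2}-\xi'$, which varies continuously and tends to zero. The depth at which they meet it is thus at least $H$ at the beginning and less than $H$ at the end. We place the fork where this depth equals $H$, end both edges on the circle, and give them the label $g'$.

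The function $(1+1/y)^{2y+1}$ is decreasing and equals $9$ at $y=\frac12$. Therefore $(y_L+y_R)9^{g'}\le y9^g$, and the sum of $y9^g$ over the current ends of the tree never exceeds its initial value $2\cdot9^{\rho^2}$. All labels exceed $\frac12$, and the weights of the ends sum to their number. So there are never more than $\frac23\,9^{\rho^2}$ ends. The process thus terminates, and the resulting tree is stationary by Lemma~\ref{lemWeights}.

For $N>6$, the last claim follows by choosing $9^{\rho^2}=3N/2$. For $N\le6$ it follows from $A_2(N)\ge1$.
\end{proof}

\section{The height of the root}\label{secRoot}

We now show that no choice of hierarchy, weights or dimension does essentially better than Proposition~\ref{propSpace}. The proof passes an inequality from the root down to the leaves. It uses a pair of functions chosen so that nothing is lost along the inner edges of that example, where $y=1$ and $\xi$ runs from $1$ to $2$.

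\begin{notn}
Let
\[
k=\sqrt{\tfrac23\ln2},\qquad j=\sqrt{1-2k^2},\qquad
\varepsilon=1-\frac{1+j}{2k},\qquad \mu=\frac{j^2}{1+j}.
\]
To seven decimal places, $k=0.6797780$, $j=0.2753248$, $\varepsilon=0.0619549$ and $\mu=0.0594388$. Put $\varphi(u)=2u-\frac12u^2-\frac32$, and let $\Gamma(u)=e^{\varphi(u)}$ for $u\le1$ and $\Gamma(u)=u$ for $u\ge1$. For $y\ge\frac12$ and $\xi\in\mathbb R$, set $Q=ky\xi-\mu(y-1)$ and
\[
F(y,\xi)=(y-\varepsilon)\,\Gamma\Bigl(\frac Q{y-\varepsilon}\Bigr),\qquad
G(y,\xi)=(y+1-2\varepsilon)\,\Gamma\Bigl(\frac Q{y+1-2\varepsilon}\Bigr).
\]
\end{notn}

The function $\Gamma$ is continuously differentiable. It is convex, since $\Gamma''=((2-u)^2-1)\Gamma$ for $u<1$. The difference $\ln u-\varphi(u)$ has derivative $(1-u)^2/u$ and vanishes at $u=1$. It follows that, for all real $u$,
\begin{equation}\label{eqGamma}
\max\{u,e^{\varphi(u)}\}\le\Gamma(u)\le\max\{1,u\}.
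\end{equation}

At a fork satisfying \eqref{eqFork}, we have $Q_L+Q_R=Q$ and $(y_L-\varepsilon)+(y_R-\varepsilon)=y+1-2\varepsilon$. Jensen's inequality therefore gives
\begin{equation}\label{eqJensen}
G(y,\xi)\le F(y_L,\xi_L)+F(y_R,\xi_R).
\end{equation}
The corresponding inequality along an edge is the main step.

\begin{lem}\label{lemEdge}
If $y\ge\frac12$ and $\xi_1\le\xi_2$, then
\[
F(y,\xi_1)\,2^{(\xi_1-3)^2/3}\le G(y,\xi_2)\,2^{(\xi_2-3)^2/3}.
\]
\end{lem}

\begin{proof}
Put $s=1/y\in(0,2]$ and use the variable $U=Q/y$. Then $k(\xi-3)=U-\beta$, where $\beta=3k-\mu(1-s)$. Define
\[
P_1=\frac y{y-\varepsilon}>1,\qquad P_2=\frac y{y+1-2\varepsilon}<1,\qquad
f_P(U)=\ln\Gamma(PU)-\ln P+\tfrac12(U-\beta)^2 .
\]
After dividing by $y$ and taking logarithms, the claim becomes
\begin{equation}\label{eqClaim}
f_{P_1}(U_1)\le f_{P_2}(U_2)\qquad\text{for }U_1\le U_2 .
\end{equation}

\emph{Reduction to one variable.}
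Let $\tilde f_P$ be the quadratic polynomial obtained from $f_P$ by replacing $\ln\Gamma$ with $\varphi$. By \eqref{eqGamma}, $\tilde f_P\le f_P$, with equality for $U\le1/P$. This polynomial is concave for $P=P_1$ and convex for $P=P_2$. Its critical value is
\[
\frac{(2P-\beta)^2}{2(P^2-1)}-\ln P+\frac{\beta^2-3}2 .
\]
Write $\beta=2+4b$ and
\[
z_1=\frac{P_1-1}{P_1+1}=\frac{c_1s}{1-c_1s},\qquad
z_2=\frac{1-P_2}{1+P_2}=\frac{c_2s}{1+c_2s},\qquad b=b_1s-b_0 .
\]
The constants here are
\begin{align*}
c_1&=\varepsilon/2\approx0.0309775,& c_2&=1/2-\varepsilon\approx0.4380451,\\
b_1&=\mu/4\approx0.0148597,& b_0&=(2+\mu-3k)/4\approx0.0050262 .
\end{align*}
Substitution gives $\min\tilde f_{P_2}-\max\tilde f_{P_1}=2T$, where
\begin{equation}\label{eqT}
T=\artanh z_1+\artanh z_2-(1+b)^2(z_1+z_2)-b^2\Bigl(\frac1{z_1}+\frac1{z_2}\Bigr).
\end{equation}
The power series of $\artanh$ shows that
\begin{equation}\label{eqTlow}
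T\ge\tfrac13z_2^3-b(2+b)(z_1+z_2)-b^2\Bigl(\frac1{z_1}+\frac1{z_2}\Bigr).
\end{equation}

Put $b_*=z_1^2/(1-z_1^2)$, so that $b\ge b_*$ means $\beta\ge P_1+1/P_1$. Regarding $b$ as a free parameter for the moment, we show that \eqref{eqClaim} holds whenever $b\ge b_*$ and $T\ge0$. If $U_1\le1/P_1$, then
\[
f_{P_1}(U_1)=\tilde f_{P_1}(U_1)\le\tilde f_{P_2}(U_2)\le f_{P_2}(U_2).
\]
On $[1/P_1,\infty)$, the derivative $f_{P_1}'(U)=U+1/U-\beta$ is convex and starts with a non-positive value. So $f_{P_1}$ first decreases and then increases there. For $U_1>1/P_1$ this gives
\[
f_{P_1}(U_1)\le\max\{f_{P_1}(1/P_1),f_{P_1}(U_2)\}.
\]
We have just bounded the first term by $f_{P_2}(U_2)$. The second has the same bound because $\Gamma(u)\ge u$. It remains to consider three cases.

\emph{Case 1: $b<b_*$.}
For fixed $U_1\le U_2$, the difference $f_{P_2}(U_2)-f_{P_1}(U_1)$ is non-increasing in $\beta$. It is thus enough to check that $T\ge0$ when $b$ is replaced by $b_*$. For $s\le2$ we have $z_1<0.067$ and $z_2/z_1\ge(1-2\varepsilon)/(2\varepsilon)>7$. Hence $b_*(2+b_*)\le3z_1^2$ and $b_*^2\le2z_1^4$, and \eqref{eqTlow} yields
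\[
T\ge z_2^3\Bigl(\frac13-\frac{24}{343}-\frac{16}{2401}\Bigr)>0 .
\]

\emph{Case 2: $b\ge b_*$ and $s\le5/8$.}
Here $0<b<0.005$ and $s>b_0/b_1>1/3$. Consequently
\[
\frac{z_2}s>0.3438,\quad \frac{z_1+z_2}s<0.415,\quad
\frac b{s^2}\le\frac{b_1^2}{4b_0}<0.011,\quad
\frac s{z_1}+\frac s{z_2}=\frac1{c_1}+\frac1{c_2}<34.6 .
\]
By \eqref{eqTlow},
\[
T/s^3>\tfrac13\,0.3438^3-0.011\cdot2.005\cdot0.415-0.011^2\cdot34.6>0.0135-0.0134>0 .
\]

\emph{Case 3: $b\ge b_*$ and $5/8\le s\le2$.}
We regard $T$ as a function of $s$ and show that $T(1)=T'(1)=0$ and that $T''>0$ on $[5/8,2]$.

At $s=1$ we have $\beta=3k$ and $P_1=2P_2=(1-j)/k$. From $\tilde f_P'(U)=P(2-PU)+U-\beta$ and $1-j^2=2k^2$, the critical points of $\tilde f_{P_1}$ and $\tilde f_{P_2}$ are $U=k$ and $U=2k$. At both of them $PU=1-j$. Therefore $2T(1)=\ln2-\frac32k^2=0$. At these points $\partial\tilde f_P/\partial\ln P=-(1-PU)^2=-j^2$ and $\partial\tilde f_P/\partial\beta=\beta-U$. Differentiating the critical values, we get
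\[
2T'(1)=j^2\,\frac{d}{ds}\ln\frac{1+(1-2\varepsilon)s}{1-\varepsilon s}\bigg|_{s=1}-k\mu
=\frac{j^2}{2(1-\varepsilon)}-k\mu=0 .
\]

Next, use $z_1+z_2=(1-c_1s)^{-1}-(1+c_2s)^{-1}$ and differentiate \eqref{eqT} twice:
\[
\frac{T''}2=\frac{K_1}{(1+c_2s)^3}-\frac{c_2^2}{(1+2c_2s)^2}
-\Bigl[\frac{K_2}{(1-c_1s)^3}-\frac{c_1^2}{(1-2c_1s)^2}\Bigr]-\frac{K_3}{s^3},
\]
where
\begin{gather*}
K_1=((1-b_0)c_2-b_1)^2>0.1772,\qquad K_2=((1-b_0)c_1+b_1)^2<0.002087,\\
K_3=b_0^2(1/c_1+1/c_2)<0.00088 .
\end{gather*}
With $w=(1-c_1s)^{-1}\in[1,1.0661]$, the square bracket is at most $0.002087w^3-c_1^2w^4$. This expression increases on that interval and stays below $0.0013$. Thus
\[
\tfrac12(1+c_2s)^3\,T''>0.1772-\frac{c_2^2(1+c_2s)^3}{(1+2c_2s)^2}-0.0013(1+c_2s)^3-0.00088\Bigl(c_2+\frac1s\Bigr)^3 .
\]
The three subtracted terms are convex in $s$. For the first one, note that it is a positive multiple of $W+3+3/W+1/W^2$ with $W=1+2c_2s$. So it suffices to check the endpoints. At $s=5/8$ the terms are less than $0.1656$, $0.0027$ and $0.0075$. At $s=2$ they are less than $0.1673$, $0.0086$ and $0.0008$. Both sums are less than $0.1772$, so $T''>0$ and hence $T\ge0$.
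\end{proof}

\begin{prop}\label{propRoot}
Let a stationary tree in $\mathbb R^n$ have $N$ leaves and height $H$, and let $R$ be the radius of the smallest ball containing its leaves. Then $8^{(H/R)^2}\le380N$. In particular, $A_n(N)^2<\log_8N+3$ for all $n\ge2$ and $N\ge2$.
\end{prop}

\begin{proof}
Put the origin at the center of the ball. The whole tree lies in this ball by Lemma~\ref{lemWeights}. Let $\rho=H/R\ge1$ and rescale so that $R=3\rho$ and $H=3\rho^2$. To a point $x$ of the tree at height $\tau$ we assign
\[
E=2^{2\tau+\|x\|^2/3}.
\]
Along an edge, $\tau+\xi$ and $\|x\|^2-\xi^2$ are constant, so $E$ is a constant multiple of $2^{(\xi-3)^2/3}$. By Lemma~\ref{lemEdge}, the value of $FE$ at the start of an edge is at most the value of $GE$ at any point of that edge.

At the root we have $E\ge4^H$ and $Q_L+Q_R=0$. By convexity, the two values of $F$ there sum to at least $2(1-\varepsilon)\Gamma(0)>0.4$. Let $\sum_\tau$ denote summation over the points of the tree at height $\tau$, one for each edge, where $0\le\tau<H$ and $\tau$ is not the height of an inner vertex. Applying Lemma~\ref{lemEdge} and \eqref{eqJensen} alternately, and then \eqref{eqGamma}, we obtain
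\begin{equation}\label{eqLevel}
0.4\cdot4^H\le\sum\nolimits_\tau GE\le\sum\nolimits_\tau(y+1+y|\xi|)E .
\end{equation}
For $0<\tau<1$, both $\sum_\tau E$ and $\sum_\tau yE$ are at most $M=4N\,2^{R^2/3}$.

To control the term with $|\xi|$, we average over $\tau$ and use a weighted form of the scaling identity for critical networks (compare \cite{GM}). The function $V(\tau)=\sum_\tau y\xi E$ is continuous across the forks by \eqref{eqFork}. Between the forks,
\[
-V'(\tau)=\sum\nolimits_\tau yE\,\bigl(1+k^2\xi(\xi-3)\bigr).
\]
Let $\chi=\tau(1-\tau)$ and
\[
I=\int_0^1\chi\sum\nolimits_\tau y|\xi|E\,d\tau,\qquad
J=\int_0^1\chi^2\sum\nolimits_\tau y\xi^2E\,d\tau .
\]
Since $\chi\le\frac14$ and $|\chi'|\le1$, integration by parts gives
\[
k^2J\le\int_0^12\chi\chi'V\,d\tau+\tfrac34k^2I\le\bigl(2+\tfrac34k^2\bigr)I .
\]
Thus $J\le6I$. The Cauchy--Schwarz inequality gives $I^2\le MJ$, and so $I\le6M$. Integrating \eqref{eqLevel} against $6\chi$, whose integral is $1$, we get $0.4\cdot4^H\le2M+6I\le38M$. As $2H-R^2/3=3\rho^2$, this says that $8^{\rho^2}\le380N$.
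\end{proof}

\section{The heights of the other inner vertices}\label{secInner}

An edge of large weight can fork at a narrow angle, which puts the fork far from the leaves below it. We estimate this effect by choosing one of those leaves at random.

\begin{lem}\label{lemRandom}
Let $v$ be an inner vertex of a stationary tree with $m$ leaves below it. If $v$ is the root, then $h(v)^2\le r(v)^2\log_2m$. Otherwise, with $y$ the weight of the incoming edge,
\[
h(v)^2\le r(v)^2\Bigl(\frac{(y+1)^2}{2y+1}+\log_2(m-1)\Bigr).
\]
\end{lem}

\begin{proof}
For every vertex $v$ we construct a random leaf $X$ below $v$ with mean $v+sd$, where $s\ge0$. At the root we require the mean to be $v$ and put $s=0$. The variance $\sigma^2=\mathbb E\|X-\mathbb EX\|^2$ will satisfy
\begin{equation}\label{eqRandom}
h(v)-s\le\sigma\sqrt{\log_2m}.
\end{equation}
Note that $\sigma\le r(v)$. For a leaf we take $X=v$.

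Suppose that the construction has been made for the two children of $v$, with data $s_i,\sigma_i,m_i$ for $i\in\{L,R\}$. The two means are $v+a_id_i$, where $a_i>0$ is $s_i$ plus the length of the edge. By \eqref{eqRandom}, $h(v)-a_i\le\sigma_i\sqrt{\log_2m_i}$. Choose the side $i$ with probability $p_i=\lambda y_i/a_i$, where $\lambda>0$ is the normalizing constant. By Lemma~\ref{lemWeights}, the mean has the required form, with $s=\lambda y$ at a non-root vertex. Moreover $\sigma^2=\sigma_0^2+\sum p_i\sigma_i^2$, where
\[
\sigma_0^2=p_Lp_R\|a_Ld_L-a_Rd_R\|^2=\sum p_ia_i^2-s^2 .
\]
The triangle inequality gives $\sum p_ia_i-s\le\sum p_i\|v+a_id_i-\mathbb EX\|=2\sqrt{p_Lp_R}\,\sigma_0$. Hence, by Cauchy--Schwarz,
\[
h(v)-s\le2\sqrt{p_Lp_R}\,\sigma_0+\sum p_i\sigma_i\sqrt{\log_2m_i}
\le\sigma\Bigl(4p_Lp_R+\sum p_i\log_2m_i\Bigr)^{1/2}.
\]
We now use the standard entropy inequality $4p_Lp_R\le\sum p_i\log_2(1/p_i)$. It holds because, for $p_i=(1\pm u)/2$, one minus the entropy is a series in $u^2,u^4,\dots$ with positive coefficients summing to $1$. Concavity gives $\sum p_i\log_2(m_i/p_i)\le\log_2m$, and \eqref{eqRandom} follows. This also settles the case of the root.

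At a non-root vertex, $\sum p_ia_i=\lambda(y+1)$. Hence $\sigma_0^2\ge(\sum p_ia_i)^2-s^2=\lambda^2(2y+1)$, and
\[
h(v)\le\frac{y+1}{\sqrt{2y+1}}\,\sigma_0+\sum p_i\sigma_i\sqrt{\log_2m_i}.
\]
Cauchy--Schwarz and $m_i\le m-1$ complete the proof.
\end{proof}

\begin{prop}\label{propInner}
For $n\ge2$ and $N\ge3$, we have $\dfrac{(N+1)^2}{4N}\le B_n(N)^2<\dfrac N4+2$.
\end{prop}

\begin{proof}
Let $v$ be an inner vertex with $\ell\ge1$ edges on its path to the root and $m$ leaves below it. Then $\ell+m\le N$, and $y\le(\ell+1)/2$ by \eqref{eqBounds}. The function $(y+1)^2/(2y+1)$ is increasing, so Lemma~\ref{lemRandom} gives
\[
\frac{h(v)^2}{r(v)^2}\le\frac{\ell+4}4+\frac1{4(\ell+2)}+\log_2(m-1)
\le\frac N4+\frac{13}{12}+\Bigl(\log_2(m-1)-\frac m4\Bigr).
\]
The last parenthesis is less than $0.84$. For the root we use $\log_2N<N/4+1.1$. This proves the upper bound.

For the lower bound, let $\ell=N-2$. Take a path of inner vertices $v_i=(i,0)$, $i=0,\dots,\ell$, with root $v_0$. For $i<\ell$, attach the leaf $(2i-2\ell-3,0)$ to $v_i$. Attach the two leaves $(2\ell+1,\pm2\sqrt{\ell+2})$ to $v_\ell$. All leaves have depth $2\ell+3$, and $h(v_\ell)=\ell+3=N+1$.

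Give the edge $v_{i-1}v_i$ the weight $(i+1)/2$. Give the leaf edges the weight $1$ at $v_0$, the weight $\frac12$ at $v_1,\dots,v_{\ell-1}$, and the weight $(\ell+3)/4$ at $v_\ell$. The conditions of Lemma~\ref{lemWeights} hold, so the tree is stationary.

Now move $v_\ell$ to $(2\ell+1,0)$. Move each other $v_i$ to the midpoint between its own leaf and the point $(2\ell+1+2\sqrt N,0)$. We obtain a LED tree of the same hanging type, in which the height of each inner vertex is its distance from this last point. In particular, $v_\ell$ now has height $2\sqrt N$.
\end{proof}

\section{Singular length minimizers}\label{secSingular}

In this section we work in the plane and represent a vertex $v$ by the closed disc with center $v$ and radius $h(v)$. Leaves are discs of radius zero. A family of discs represents a LED tree exactly when the disc of each child lies in the disc of its parent and meets its boundary. We will use two simple facts. A leaf is never interior to a disc contained in the disc of its parent. Two nested discs with two common boundary points are equal.

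We write $(X,Y)$ for the hierarchy whose root has the subtrees $X$ and $Y$.

\begin{prop}
For every integer $m>40$ there is a hanging type in $\mathbb R^2$ with $4m+6$ leaves, some of them coinciding, that contains a LED tree of height less than $6$, while its length minimizers exist and all have height greater than $m/72$.
\end{prop}

\begin{proof}
Let $D$ be the disc with center $(0,\frac34)$ and radius $\frac14$. Let $a,a',c,c'$ be its leftmost, rightmost, lowest and highest point. The hanging type $X=(((a,a'),c),c')$ is the example with a half-line as its feasible set from \cite[Sec.~6]{SST}. Its first disc has $a,a'$ on its boundary and neither $c$ nor $c'$ in its interior, so it equals $D$. Its second disc has $c,c'$ on its boundary and also equals $D$. Its top disc is any disc of radius at least $\frac14$ with highest point $c'=(0,1)$.

Let $\eta=36/m$, $p_\pm=(\pm1,0)$, $p=(2,-1)$ and $q=(1,-1-\eta)$. Using $m$ copies of $X$, define
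\begin{gather*}
Z_0=(p_-,p_+),\qquad Z_i=(Z_{i-1},X)\quad(1\le i\le m),\\
Z_{m+1}=(Z_m,p_-),\qquad Z_{m+2}=(Z_{m+1},p_+),\qquad Y=(Z_{m+2},p).
\end{gather*}
Our hanging type is $(Y,q)$.

In any LED tree of this type, the top discs of $Z_0,\dots,Z_{m+1}$ have $p_-$ and $p_+$ on their boundaries, so they all equal one disc $Z$. Its vertical diameter runs from $(0,-u)$ to $(0,1/u)$, where $0<u\le1$ because $c'\in Z$.

If $u<1$, the top disc of each copy of $X$ must touch $Z$ at $(0,-u)$, so its radius exceeds $\frac12$. The radius of $Z$ is at least $1$. By \eqref{eqLength}, the length is then at least $2m+6$.

If $u=1$, the top disc of $Y$ contains $(0,-1)$ and $(2,-1)$. If its radius is $r$, its center is within $\sqrt{r^2-1}$ of $(1,-1)$. Since $q$ is not interior to it, $r\le\eta+\sqrt{r^2-1}$. This gives $r>1/(2\eta)=m/72$.

We now construct two trees. Suppose that $Z$ lies in a disc $W$ of radius $w$ that has $p\notin Z$ on its boundary and does not have $q$ in its interior. Assign $Z$ to all the $Z_i$. For $Y$, shrink $W$ homothetically towards $p$ until it touches $Z$. For the root, take the smallest disc containing this disc and $q$. The last two discs have radii at most $w$ and $w+1$.

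For $u=\frac12$, the disc $Z$ has center $(0,\frac34)$ and radius $\frac54$. We can take $W$ with center $(\frac32,3)$ and $w=\sqrt{65}/2$. The resulting tree has height less than $6$.

For $u=1$, put $t=m/24$ and take $W$ with center $(0,t-1)$ and $w=\sqrt{t^2+4}\le t+2$. It contains the unit disc, and it avoids $q$ because $2t\eta=3$. Let all discs of the copies of $X$ equal $D$. The length is at most
\[
\tfrac34m+(m+3)+(t+2)+2(t+3)=\tfrac{15}8m+11<2m+6 .
\]
Minimizers exist, because the set of LED trees of this type is closed and non-empty and the length has bounded sublevel sets. By the last inequality, they all have $u=1$, and so their height exceeds $m/72$.
\end{proof}

\section{Comparison with the Euclidean Steiner tree}\label{secSteiner}

The edges at a branching point of a full Steiner tree form angles of $2\pi/3$. For a stationary LED tree, \cite[Sec.~10]{SST} shows that the downward edges at a child of the root form an angle of at least $2\pi/3$. The best bound at every level is as follows.

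\begin{prop}
Let an inner vertex of a stationary tree have $\ell\ge1$ edges on its path to the root. Then the angle $\gamma$ between its downward edges satisfies $\cos(\gamma/2)\le(\ell+1)/(\ell+3)$. For every $\ell$, equality is attained in the plane.
\end{prop}

\begin{proof}
By \eqref{eqBounds}, $2y+1=4y_Ly_R\sin^2(\gamma/2)\le(y+1)^2\sin^2(\gamma/2)$. Hence $\cos(\gamma/2)\le y/(y+1)$, and we know that $y\le(\ell+1)/2$. Equality holds at the vertex $v_\ell$ in the proof of Proposition~\ref{propInner}.
\end{proof}

The two kinds of misdating thus have different sources. The factor of about $\sqrt N/2$ comes from narrow forks, which Steiner trees do not have. The factor of about $\sqrt{\log_8N}$ occurs with all weights equal to $1$ and all non-root angles equal to $2\pi/3$. In that case \eqref{eqCalibration} holds without the LED condition, so the trees of Proposition~\ref{propSpace} are shortest among all Euclidean trees of their hanging type.

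The larger experiment in \cite{SST} has $18$ leaves in dimension $17$. At $\tau=0$, inequality \eqref{eqLevel} gives $0.4\cdot8^{\rho^2}\le N(2+3\rho)$. Together with Propositions~\ref{propSpace} and~\ref{propInner}, this yields
\[
\sqrt2\le A_{17}(18)\le1.7,\qquad 2.23<B_{17}(18)<2.55 .
\]
These are worst-case values for that size, not errors measured on the linguistic data. We leave open the leading constant of $A_2(N)$, for which our two bounds differ by less than $3\%$.

\end{document}
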